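# FLOW MAPS ON THE CRYSTAL TORUS ARE INTRACTABLE EVEN WHEN THE VELOCITY IS KNOWN EXACTLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Few-step crystal generators replace the *instantaneous* velocity of flow matching by the *finite-horizon* velocity, its average along a flow line. A composition law and a boundary condition determine the second field from the first, and current methods count on obtaining it at a comparable cost. We prove that on the flat torus of fractional coordinates this is impossible in general. In dimension $d$, approximating the one-step velocity to constant error per coordinate, at a typical prior draw, can require $\exp(d^{1/6-o(1)})$ data samples and exact evaluations of the instantaneous velocity. The bound holds for every algorithm, for the standard geodesic bridge, and for smooth positive data densities. There is also a conditional generation task whose instantaneous velocity is exactly computable in polynomial time along almost all flow lines, but whose one-step velocity has no polynomial-size network unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. With a Gaussian prior, polynomially many evaluations always suffice. Finally, merely sampling from the exact instantaneous velocity on the torus can take $\Omega(d/\log d)$ evaluations, against one for the finite-horizon velocity.

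## 1 INTRODUCTION

Flow-based crystal generators draw fractional coordinates uniformly on a torus and integrate a learned velocity $v_\star$ (Chen & Lipman, 2024; Miller et al., 2024). Integration takes many network evaluations. Few-step methods therefore learn the average velocity along a flow line,

$$u_\star(z_t,r,t)=\frac1{t-r}\int_r^t v_\star(z_{t'},t')\,dt', \tag{1}$$

of which one evaluation produces a sample.

Semigroup Riemannian Transport Flow (SRTF; Anonymous, 2027) proves that $u_\star$ is the unique regular field that obeys the composition law of flows and equals $v_\star$ at zero horizon. It trains on these two conditions with essentially the network and memory of flow matching. This raises a quantitative question: *once $v_\star$ is available, how much more does $u_\star$ cost?*

For a Gaussian prior the overhead is polynomial, because $v_\star$ is analytic. The torus is different. Its bridge adds noise that is uniform on a cube, so the velocity depends only on the data inside a sharp-edged window. We use those edges to hide information from velocity evaluations and to make the flow amplify it.

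> **The separation: on the crystal torus, $v_\star$ determines $u_\star$, but no efficient procedure recovers $u_\star$ from it.**

**Contributions.** **(1)** We prove an unconditional $\exp(d^{1/6-o(1)})$ lower bound for approximating $u_\star$, which covers every solver and training procedure (Theorem 1). **(2)** We separate the circuit sizes of the two fields, assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ (Theorem 2). **(3)** We prove a near-linear lower bound for every sampler that uses the exact $v_\star$ (Theorem 3), so better solvers alone cannot give few-step generation.

## 2 RELATED WORK

**Few-step generation.** Consistency models, shortcut models, MeanFlow and Riemannian MeanFlow all target the flow map (Song et al., 2023; Frans et al., 2025; Geng et al., 2025; Woo et al., 2026). Shen et al. (2026) and Nath et al. (2026) prove convergence of several such training dynamics in function space. Guan et al. (2026) and Zhou et al. (2026) bound sampling error on manifolds and for non-Gaussian sources. Mena et al. (2025) estimate the rectified flow map under smoothness assumptions and note that bounded supports can make the velocity irregular.

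**Lower bounds.** Xun & Price (2026) show that diffusion sampling needs $\widetilde\Omega(\sqrt d)$ queries to an *inexact* score. Anari et al. (2024) and Chen et al. (2025) use codes to prove lower bounds for sampling from discrete conditional marginals. Theorem 3 transfers to the torus the idea of a code of unknown dimension from Chen et al. Hiding a bump from a solver is classical (Traub et al., 1988), and Kawamura (2010) proves that Lipschitz differential equations are hard to solve to exponential accuracy. We also use linear secret sharing and coset coding (Massey, 1993; Ozarow & Wyner, 1984).

**Positioning.** Hardness results for differential equations design the vector field freely. Here only the data law can be chosen, the starting point is random, and the accuracy is constant. To our knowledge, Theorem 1 is the first superpolynomial lower bound for computing a flow-matching map from its exact velocity.

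## 3 THE COST OF A FINITE HORIZON

**Setting.** Let $\mu$ be a data law on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, lifted periodically to $\mathbb R^d$. With the uniform prior and independent coupling, the geodesic bridge is $x+tU$. Here $x\sim\mu$, and $U$ is independent of $x$ and uniform on $(-\frac12,\frac12)^d$. The posterior of $x$ is $\mu$ conditioned on the *window*

$$W(z,t)=z+t\,(-\tfrac12,\tfrac12)^d .$$

Writing $\bar x(z,t)$ for the posterior mean, the bridge density and velocity are

$$\rho_t(z)=t^{-d}\mu(W(z,t)),\qquad v_\star(z,t)=\frac{z-\bar x(z,t)}{t}. \tag{2}$$

We set $v_\star=0$ on windows of zero mass. A *flow line* is a Lipschitz solution of $\dot z_t=v_\star(z_t,t)$, run backward from $t=1$, whose windows have positive mass for $t>0$.

**Lemma 1 (Nested windows).** *Let $\mu$ be finitely supported. Windows along a flow line are nested, and two flow lines with the same start coincide. A uniform $z_1$ almost surely starts a flow line that reaches $t=0$. Its position $z_t$ has law $\rho_t$, and $z_0$ is an atom lying in all of its windows.*

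### 3.1 Computing the finite-horizon velocity

An algorithm receives a uniform $z\in\mathbb T^d$ and may use randomness and unlimited computation. It accesses $\mu$ through adaptive *requests*. A request returns either an independent sample of $\mu$, or the exact value of $v_\star$ at a chosen point together with any derivatives that exist there. This model includes training a network and then evaluating it at $z$.

**Theorem 1 (Unconditional separation).** *Let $c_0=4\cdot10^{-5}$. For every large $d$ there are an integer $k\ge d^{1/6}/\log^3d$ and a finite family of laws on $\mathbb T^d$ with the following property. Fix $r\in[0,c_0]$ and an algorithm that makes at most $2^{k/2}$ requests and outputs $\hat u$. For some law in the family,*

$$\Pr\Big(\|\hat u-u_\star(z,r,1)\|_2\le c_0\sqrt d\Big)=O(1/\log^2 d).$$

*The laws can be taken finitely supported. They can instead be taken with positive $C^\infty$ densities, in which case $v_\star\in C^\infty(\mathbb T^d\times[0,1])$.*

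The smooth laws meet the hypotheses of the identification result of SRTF. That identification is therefore extremely ill-conditioned.

**Corollary 1.** *For one of the smooth laws there is a smooth field $w$ such that:*

1. *$w$ satisfies the composition law exactly;*
2. *for every $t$, $w(\cdot,t,t)=v_\star(\cdot,t)$ outside a set of $\rho_t$-probability $2^{-k/2}$;*
3. *$\|w(z,0,1)-u_\star(z,0,1)\|_2>c_0\sqrt d$ with probability $1-o(1)$.*

Crystal structure prediction is conditional: one network serves all compositions. In conditional tasks, unlimited training does not remove the obstacle.

**Theorem 2 (Network size).** *There are laws $\mu_f$ on $\mathbb T^d$, with $d=k^{6+o(1)}$, indexed by 3-CNF formulas $f$ in $k$ variables, with these properties.*

*(i) Given $f$ and polynomial-length advice depending only on $k$, one can sample $\mu_f$ in expected polynomial time. A procedure with polynomially many arithmetic operations and comparisons returns $v_\star$ exactly along the whole flow line, for all but a $d^{-\omega(1)}$ fraction of starting points.*

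*(ii) Suppose polynomial-size circuits, given $f$ and polynomially many bits of $z$, approximate $u_\star(z,0,1)$ within $c_0\sqrt d$ with probability at least $0.9$ for every $f$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

### 3.2 The role of the prior

The following contrast is a standard application of collocation (Lee et al., 2018; Gatmiry et al., 2026).

**Proposition 1.** *Use the linear bridge on $\mathbb R^d$ with a standard Gaussian prior and data in the ball of radius $R$. For $0<r\le\frac12$, one can compute $u_\star(z,r,1)$ within $\varepsilon$ from $\mathrm{poly}(R,\|z\|_2,1/r,\log(1/\varepsilon))$ exact evaluations of $v_\star$.*

### 3.3 Sampling from the instantaneous velocity

A sampler need not follow flow lines. Even so, it cannot be few-step if it sees only $v_\star$. Identify $\{\pm\frac14\}^d$ with $\mathbb F_2^d$.

**Theorem 3 (Sampling).** *Consider any sampler that accesses the data only through $K$ exact evaluations of $v_\star$. There is an affine subspace $\mathcal C\subseteq\{\pm\frac14\}^d$ such that, for*

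$$\mu=0.99\,\mathrm{Unif}(\mathcal C)+0.01\,\mathrm{Unif}(\{\pm\tfrac14\}^d),$$

*the rounded output is within Hamming distance $d/10$ of $\mathcal C$ with probability at most*

$$\frac{K(\log_2d+4)}{\lfloor d/2\rfloor}+2^{-0.03d}.$$

One evaluation of $u_\star$ lands in $\mathcal C$ with probability at least $0.99$. For laws on $\{\pm\frac14\}^d$ the bound is tight up to the logarithm. Indeed, a query at $t=\frac34$ with $z_i\in\{0,\pm\frac14\}$ gives the marginals conditional on the coordinates with $z_i\neq0$, so $d$ queries sample exactly.

## 4 THE HARD INSTANCES

We need laws that requests cannot distinguish but whose flow maps are far apart. Section 4.1 defines them, Section 4.2 states these two properties, and Section 4.3 explains the mechanism.

### 4.1 Setup

For large $k$, put

$$\kappa=\lceil\log^2k\rceil,\qquad \Delta=\frac1k,\qquad M=3\cdot2^k,\qquad N=k^5\kappa^6,$$

$$\eta=\frac1{k\kappa},\qquad \beta=\frac1{k^2\kappa^3},\qquad \ell=\frac1{k^3\kappa^5}.$$

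These choices give

$$\eta=\Delta/\kappa,\qquad N\ell\Delta^2=\kappa,\qquad N\eta\beta^2=1/\kappa,\qquad \eta\beta/\ell=\kappa. \tag{3}$$

Fix $f:\{0,\dots,2^k-1\}\to\{0,1\}$. A *core* consists of a trigger and $k$ blocks.

**Trigger.** The trigger has four coordinates $(\xi,\sigma_1/4,\sigma_2/4,\sigma_3/4)$. The coordinate $\xi$ is uniform on the grid $\frac1M\mathbb Z/\mathbb Z$. On the $m$-th *triple* $(3m,3m+1,3m+2)/M$, let $\phi_f$ take the values $f(m)\cdot(-\frac12,1,-\frac12)$. The sign $\sigma_1$ has conditional mean $\phi_f(\xi)$, and $\sigma_2,\sigma_3$ are independent fair signs. Put $S_0=\sigma_1\sigma_2\sigma_3$.

**Blocks.** For $j=1,\dots,k$, let

$$s_j=4+4(j-1)\Delta,\qquad a_j=1/s_j\in(\tfrac18,\tfrac14],\qquad n_j=\lceil2N\ell(s_j+\tfrac52\Delta)\rceil .$$

Fix vectors $h_{j,1},\dots,h_{j,N}\in\mathbb F_2^{n_j}$, to be chosen in Lemma 3. Draw $w_j\in\mathbb F_2^{n_j}$ uniformly and independently. The *secret* of block $j$ is $S_j=(-1)^{\langle e,w_j\rangle}$, where $e$ is the first basis vector.

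Given the trigger and all the $w_j$, the block coordinates are independent. Coordinate $i\le N$ of block $j$ equals each of $\pm a_j$ with probability $\eta(1+\beta S_{j-1})$, and we then call it *parked*. Otherwise it equals $\ell(-1)^{\langle h_{j,i},w_j\rangle}$.

The *configuration* of a core is the list of all its coordinates except $\xi$.

**Full law.** Take $\kappa$ groups of $\kappa$ independent cores. Group $\gamma$ uses $f$, and the other groups use the zero function. Encode all configurations injectively as $b\in\mathbb F_2^B$, where $B=\kappa^2(3+2kN)$.

Let $D=4B$ and fix $G_1,G_2\in\mathbb F_2^{D\times B}$ such that:

- any set of at most $0.03D$ rows of $G_1$ is linearly independent;
- $G_1w+G_2b$ has weight at least $0.03D$ whenever $(w,b)\ne0$.

Random matrices have both properties by a union bound, since the binary entropy of $0.03$ is below $\frac14$. Draw $w\in\mathbb F_2^B$ uniformly and append the $D$ *readout* coordinates $10^{-3}(-1)^{(G_1w+G_2b)_i}$.

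Call the result $\mu_{f,\gamma}$, or $\mu_0$ when $f=0$. Its dimension is $(9+o(1))k^6\kappa^8$. Adding constant coordinates, we reach every large $d$ with $D\ge d/2$ and $k\ge d^{1/6}/\log^3d$.

### 4.2 Locality and separation

Below, $c$ and $C$ denote positive absolute constants.

**Lemma 2 (Locality).** *Near a given $(z,t)$, the velocity of $\mu_{f,\gamma}$ depends on $f(m)$ only if the window of some $\xi$-coordinate has an endpoint in the closed arc spanned by triple $m$.*

**Proposition 2 (Separation).** *Let $f$ take the value $1$ exactly once. Run the flows of two distinct laws among $\mu_0,\mu_{f,1},\dots,\mu_{f,\kappa}$ from the same uniform point. With probability at least $1-e^{-c\kappa}$, their endpoints are at distance at least $6c_0\sqrt d$.*

### 4.3 Why it works

This subsection is informal.

**The trigger is invisible to most queries.** The pattern $(-\frac12,1,-\frac12)$ has zero mass and zero first moment, so it affects the velocity only while a window edge crosses it. The edge does not move uniformly in the natural clock $s=1/t$. The crossing therefore leaves a net displacement of order $M^{-3}$.

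**Each block amplifies a timing error.** Block $j$ reveals its secret once enough windows separate $\ell$ from $-\ell$. The second relation in (3) confines that moment to a short interval. The third ensures that block $j+1$ does not reveal the secret earlier.

Learning $S_{j-1}$ changes the relevant velocities in block $j$ by about $\eta\beta$. Soon afterwards the parked atoms leave the relevant windows, whose edges then approach $\pm\ell$ at speed only $\ell$. A delay in learning $S_{j-1}$ thus changes the time of learning $S_j$ by about $\eta\beta/\ell=\kappa$ times as much. This cannot continue for $k$ blocks, so some discrete outcome must change. The readout spreads that change over a constant fraction of the coordinates.

## 5 CONCLUSION

On the crystal torus, the instantaneous velocity cannot in general support few-step sampling. The finite-horizon velocity can, but it may be superpolynomially harder to compute, learn or represent. General guarantees for recovering it must restrict the data or change the bridge.

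The results are worst-case over data laws. Our laws are artificial and are not symmetrized under translations or permutations of atoms. Theorems 1 and 2 concern the flow map itself, and a model may produce good samples through a different map. We have not optimized $c_0$ or the exponent $1/6$. It remains open whether $2^{\Omega(d)}$ requests can be necessary, and which physical assumptions exclude the amplification.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Beyond textbook facts, the proofs use the superposition principle and the Valiant–Vazirani theorem, both stated where they are used.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been machine-checked.

## APPENDIX ROADMAP

Appendix A proves Lemmas 1 and 2 and introduces the clock used afterwards. Appendix B proves Proposition 2. Appendix C derives the results of Section 3.

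## A FLOW LINES AND LOCALITY

**Proof of Lemma 1.** By (2), $\|v_\star\|_\infty\le\frac12$. Hence window endpoints move inward, at speed at most one, as $t$ decreases. Windows are open and contain finitely many atoms. The set of atoms in the window is therefore unchanged for a short time below any given $t$. During that time $\bar x$ is constant and the equation is linear, which gives uniqueness.

The bridge satisfies $\partial_t\rho_t+\operatorname{div}(\rho_tv_\star)=0$. The superposition principle says that a weakly continuous probability solution of this equation, with bounded Borel velocity, is the family of time marginals of a random integral curve (Ambrosio et al., 2008, Theorem 8.2.1). It applies to the torus after embedding it in $\mathbb R^{2d}$.

Almost surely, the windows of this curve have positive mass at all rational times, and hence at all positive times by nesting. So it is the flow line of its uniform starting point. Its nested finite sets of atoms have a common element, which must be $z_0$. ∎

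**The clock $s$.** Put $s=1/t$ and $y=sz$. Generation runs forward from $s=1$, and (2) becomes

$$\frac{dy}{ds}=\bar x,\qquad x\in W\iff\|y-sx\|_\infty<\tfrac12 . \tag{4}$$

In coordinate $i$, an atom has *left gap* $\frac12-y_i+sx_i$ and *right gap* $\frac12+y_i-sx_i$. Their derivatives are $x_i-\bar x_i$ and $\bar x_i-x_i$. The atom leaves the window when a gap reaches zero. We write $W_i$ for the window of coordinate $i$, and lift starting points to $[-\frac12,\frac12)^d$.

**Proof of Lemma 2.** The density of $\mu_{f,\gamma}$ relative to $\mu_0$ is the product of $1+\sigma_1\phi_f(\xi)$ over the cores of group $\gamma$. Under $\mu_0$, each $\xi$ is uniform and independent of all other coordinates.

To compute the mass or a first moment of a window, fix the other coordinates and sum over one $\xi$. A triple whose arc contains no endpoint lies either outside the window or inside it as three consecutive points. In the second case, $\phi_f$ times any affine function sums to zero over the triple. So $f(m)$ may be replaced by $0$ in that core. Repeat for each core. The absence of endpoints from a closed arc persists near $(z,t)$. ∎

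## B THEORY: PROOF OF SEPARATION

Until Appendix B.5 we consider the flow of a single core.

### B.1 Regular flow lines

A block coordinate is *split* if its window contains exactly one of $\pm\ell$ modulo one. Block $j$ is *sealed* if, for every index $i'$, the vector $e$ and the vectors $h_{j,i}$ with $i$ split or $i=i'$ are linearly independent.

Within block $j$, let $P_S$ give mass $\eta(1+\beta S)$ to each of $\pm a_j$ and divide the remaining mass equally between $\pm\ell$. Define

$$\lambda_i=\log\frac{P_+(W_i)}{P_-(W_i)},\qquad\Lambda_j=\sum_{i=1}^N\lambda_i,\qquad \Lambda_{k+1}=0 .$$

A flow line is *regular* if the following hold for every $j$:

- **(R1)** Block $j$ is sealed for all $s\le s_j+2\Delta$.
- **(R2)** At $s=s_j+3\Delta$, the vectors of its split coordinates span $\mathbb F_2^{n_j}$.
- **(R3)** $|\Lambda_j|\le\log2$ for all $s\le8$.
- **(R4)** At $s=\frac32$, the numbers $|y_i|$ in block $j$ are distinct.

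**Lemma 3.** *The vectors $h_{j,i}$ can be fixed so that, for every $f$, the flow line of a uniform point is regular with probability at least $1-e^{-c\kappa}$.*

*Proof.* Choose the vectors independently and uniformly. By Lemma 1, probabilities at a fixed time can be computed using $x+tU$. In particular, (R4) holds almost surely. Let $\zeta=\eta\ell$, and take a grid of polynomially many times $t\in[\frac18,1]$ with spacing at most $\zeta$. Fix $j$ and condition on $S_{j-1}$.

*(R1).* At a grid time with $s\le s_j+2\Delta$, let $F$ be the set of coordinates having a window endpoint in $[-\ell-\zeta,\ell+\zeta]$ modulo one. It contains every coordinate that is split at some time before the next grid time.

An unparked coordinate belongs to $F$ with probability at most $2(\ell+\zeta)s$. For a parked coordinate, twice this bound holds. By reflection symmetry, these probabilities do not depend on signs. The membership indicators are therefore independent of each other and of the vectors, and

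$$\mathbb E|F|\le2N\ell(s_j+2\Delta)+CN\ell\eta\le n_j-k\kappa+Ck .$$

Since $n_j\le Ck^2\kappa$, Bernstein's inequality gives $|F|\le n_j-k$ except with probability $e^{-c\kappa}$. Given such an $F$, the independence required for sealing fails with probability at most $N2^{2-k}$.

*(R2).* At $s=s_j+3\Delta$, each unparked coordinate is split with probability $2\ell s$. The expected number of split coordinates is at least $n_j+k\kappa-Ck$. So there are at least $n_j+k$ of them, except with probability $e^{-c\kappa}$. This set is again independent of the vectors, which then fail to span with probability at most $2^{-k}$.

*(R3).* At a fixed time, reflection symmetry makes the $\lambda_i$ independent, each with the law it has when $x_i\sim P_{S_{j-1}}$. Always $|\lambda_i|\le3\beta$. If $x_i$ is unparked, then $|\lambda_i|\le C\eta\beta$. Hence $\mathbb E\lambda_i^2\le C\eta\beta^2$.

The likelihood-ratio identity $\mathbb Ee^{-S_{j-1}\lambda_i}=1$ gives $|\mathbb E\lambda_i|\le\mathbb E\lambda_i^2$. By (3) and Bernstein's inequality, $|\Lambda_j|\le\frac12$ except with probability $e^{-c\kappa}$.

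Before the next grid time, $\lambda_i$ can change only if an endpoint is within $\zeta$ of an atom. Except with probability $e^{-ck}$, there are at most $CN\zeta=Ck$ such coordinates. They change $\Lambda_j$ by at most $Ck\beta=o(1)$.

Sum over blocks and grid times. Since $\kappa\ge\log^2k$, the total is at most $e^{-c\kappa}$. Fix vectors attaining this bound. All the events concern only the blocks at fixed times, and their law does not depend on $f$. ∎

### B.2 The posterior along a regular line

Given $S_0,\dots,S_k$, the trigger and blocks are independent, and the window is a product set. This gives three facts.

**(P1)** *While block $j$ is sealed, its window probability and its one-coordinate posteriors, conditional on $(S_{j-1},S_j)$, are those of $P_{S_{j-1}}^{\otimes N}$.*

Indeed, they involve only the signs of the split coordinates and of one further coordinate. These signs are fair and independent given $S_j$.

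For $s\ge s_j+\Delta$, window arcs are shorter than $a_j-\ell$. The window then determines which coordinates are parked, and where. Its only constraints on $w_j$ are the values $\langle h_{j,i},w_j\rangle$ at split coordinates. Let $V_j(s)$ be the span of their vectors. Let $T_j$ be the first $s\ge s_j+\Delta$ with $e\in V_j(s)$. By (R1) and (R2),

$$s_j+2\Delta<T_j\le s_j+3\Delta. \tag{5}$$

**(P2)** *From time $T_j$ on, the window determines $S_j$. At $s=8$ it determines the whole configuration.*

The second statement uses (R2) and the fact that the trigger signs are determined by $s=2$.

Before $T_j$, the window probability of block $j$ does not depend on $S_j$. Block $j+1$ is sealed during that period. Together with (R3), this gives:

**(P3)** *For $s<T_j$, the posterior log-odds of $S_j$ is $\Lambda_{j+1}$, so each value has posterior probability in $[\frac13,\frac23]$. Until $T_j$, block $j+1$ follows the flow of the fixed law $\frac12(P_+^{\otimes N}+P_-^{\otimes N})$.*

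By Lemma 1, two regular lines with the same start thus agree in block $j+1$ until one of them determines $S_j$.

### B.3 The trigger creates a timing difference

Let $f$ mark exactly one triple. Compare the flow lines for $f$ and for $0$ from the same starting point, distinguishing one by a tilde. Let $E$ be the following event of probability $10^{-7}$:

- the coordinate of $\sigma_1$ starts in $(0.04,0.05)$;
- the coordinates of $\sigma_2$ and $\sigma_3$ start in $(0.10,0.11)$;
- the middle point of the marked triple lies between $0.36$ and $0.46$ to the right of the starting $\xi$-coordinate.

Let $T_0$ be the time at which the window of $\sigma_1$ loses one of its two atoms.

**Lemma 4.** *Suppose $E$ holds and both lines are regular. Then $T_0,\tilde T_0\in(\frac32,2]$, the window determines $S_0$ from time $T_0$ on, and (P3) holds for $j=0$. If both lines end with the same $\sigma_1$, then $|T_0-\tilde T_0|\ge M^{-3}$.*

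*Proof.* While all three signs are undetermined, $\sigma_2$ and $\sigma_3$ have fair posteriors, and $(\xi,\sigma_1)$ is independent of the blocks. The posterior of $\xi$ is uniform on the $\nu(s)$ grid points in its window. So the $\xi$-coordinate moves by at most $1/M$ up to $s=\frac32$.

On the line for $f$, the posterior mean $\psi(s)$ of $\sigma_1$ is the average of $\phi_f$ over these points, and $|\psi|\le1/M$. On the other line it is zero. By (4), all three signs remain undetermined up to $s=\frac32$. By then the right endpoint has passed the marked triple.

Let $\alpha_1<\alpha_2<\alpha_3$ be the times at which its three points leave. Then $\psi=1/(2\nu)$ on $[\alpha_1,\alpha_2)$, $\psi=-1/(2\nu)$ on $[\alpha_2,\alpha_3)$, and $\psi=0$ otherwise. At time $\alpha_l$, the new rightmost point has right gap $\alpha_l/M$. This gap closes at rate $(\nu-1)/(2M)$, so

$$\int_{\alpha_l}^{\alpha_{l+1}}(\nu-1)\,ds=2\alpha_l,\qquad l=1,2 .$$

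In particular $\alpha_2-\alpha_1\ge2/M$. Since $\nu$ is nonincreasing, with $\nu_*=\nu(\alpha_2)$ we have

$$\int_{\alpha_1}^{\alpha_2}\frac{ds}\nu\le\frac{2\alpha_1}{\nu_*(\nu_*-1)},\qquad \int_{\alpha_2}^{\alpha_3}\frac{ds}\nu\ge\frac{2\alpha_2}{\nu_*(\nu_*-1)} .$$

Hence $|\int\psi\,ds|\ge2M^{-3}$. At $s=\frac32$, the $y$-coordinates of $\sigma_1$ on the two lines therefore differ by at least $M^{-3}/2$.

From then on the marked triple is outside both windows. An undetermined sign has a fair posterior as long as another sign is undetermined. By (4), $\sigma_2$ and $\sigma_3$ are both determined to be $+1$ at times in $(1.56,1.60)$. These times are the same on both lines and precede $T_0$ and $\tilde T_0$. Thus the trigger carries no information about $S_0$ before $T_0$, and determines it afterwards. This proves (P3) for $j=0$.

From $s=\frac32$ to $\min(T_0,\tilde T_0)$, the posterior of $\sigma_1$ is the same on both lines, so the displacement persists. If the final signs agree, the same atom leaves through the same endpoint on both lines. When it leaves on the earlier line, its gap on the later line is at least $M^{-3}/2$. That gap closes at rate at most $\frac12$. ∎

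### B.4 Each block amplifies the difference

**Lemma 5.** *Suppose $E$ holds, both lines are regular, and both end in the same configuration $x^\circ$. Then for $j=1,\dots,k$,*

$$|T_j-\tilde T_j|\ge\frac\kappa{24}\,|T_{j-1}-\tilde T_{j-1}| .$$

*Proof.* By (R2), the two lines also end with the same secrets $S^\circ_0,\dots,S_k^\circ$. Fix $j$, and write $a=a_j$ and $h_i=h_{j,i}$.

**Step 1: nominal splitting times.** Put $g_i=\frac12-|y_i|$. Call coordinate $i$ *intact* if $g_i>\ell s$, which means that both lifted atoms $\pm\ell$ are in its window. While it is intact, $|dg_i/ds|\le C\eta$. This follows from (P1) up to $s_j+2\Delta$, and from $|\bar x_i|\le\ell$ afterwards.

We assign each coordinate a time $\theta_i$. If $g_i(1)>\Delta/100$, it stays intact up to $s=8$, and we set $\theta_i=+\infty$. If it is not intact at $s=\frac32$, we set $\theta_i=-\infty$. These cases are the same on both lines by (P3).

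For any other coordinate, assume by reflection that $y_i>0$. While it is intact, $g_i\le\Delta/50$ and

$$W_i=\big(-g_i/s,\ (1-g_i)/s\big).$$

For $s\ge\frac32$, the only parked atom that this interval can contain is $a$. It contains $a$ exactly when $g_i+as<1$. Define

$$q_S=\frac{\eta(1+\beta S)}{1-\eta(1+\beta S)},$$

and let $q(s)$ be the posterior mean of $q_{S_{j-1}}$ along the line. Let $\hat g_i$ start from $g_i(\frac32)$ and solve

$$\frac{d\hat g_i}{ds}=-a\,q(s)\quad\text{until }\hat g_i+as=1, \tag{6}$$

after which it stays constant. By (P1), $g_i=\hat g_i$ on $[\frac32,s_j+2\Delta]$ for as long as the coordinate is intact.

We have $-C\eta\le\hat g_i\le\Delta/50$ and $as=1+a(s-s_j)$. So (6) stops in $(s_j-\Delta,s_j+\Delta)$. Define $\theta_i$ so that $\ell\theta_i$ is the final value of $\hat g_i$.

The function $\hat g_i-\ell s$ is decreasing. Hence, at time $s_j+2\Delta$, coordinate $i$ is intact exactly when $\theta_i>s_j+2\Delta$. It is split exactly when $x_i^\circ$ is unparked and $\theta_i\le s_j+2\Delta$.

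**Step 2: all nominal times shift equally.** By (P2) and (P3), $q$ and $\tilde q$ agree except between $T_{j-1}$ and $\tilde T_{j-1}$. Both of these times are at most $s_j-\Delta$.

Between them, one of $q,\tilde q$ equals $q^\circ:=q_{S^\circ_{j-1}}$. The other gives weight at least $\frac13$ to the opposite secret. Their difference thus has constant sign and magnitude at least $(q_+-q_-)/3\ge2\eta\beta/3$.

After both times, (6) has slope $-aq^\circ$ on both lines. A difference in $\hat g_i$ then changes the final value by that difference divided by $1-q^\circ$. So for every $i$,

$$\tilde\theta_i=\theta_i+\delta,\qquad \delta=\frac{a}{\ell(1-q^\circ)}\int(q-\tilde q)\,ds .$$

By (3) and $a\ge\frac18$, we get $|\delta|\ge\frac\kappa{12}|T_{j-1}-\tilde T_{j-1}|$. There is nothing to prove if $\delta=0$. Exchanging the lines if necessary, assume $\delta>0$. It remains to show that $T_j\le\tilde T_j-\delta/2$.

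**Step 3: the span shifts by $\delta$.** Let $s_j+2\Delta\le s<T_j$, and consider an intact coordinate with finite $\theta_i$. Its smallest gap is $g_i-\ell s$. This closes at rate $2\ell p_i$, where $p_i$ is the posterior probability of the atom $\ell\,\mathrm{sign}(y_i)$. That atom is the one that remains if the coordinate splits. There are three cases.

- If $h_i\in V_j$, splitting does not change $V_j$.
- If $h_i\in e+V_j$, call $i$ *tied*. Its sign determines $S_j$ and conversely, so its splitting releases the secret.
- Otherwise call $i$ *free*. Then $p_i=\frac12$. A free coordinate was free at all earlier times, so its gap is $\ell(\theta_i-s)$.

Define $\hat V(s)$ by starting from $\{0\}$ and processing the coordinates unparked in $x^\circ$ with $\theta_i\le s$, in increasing order of $\theta_i$. Adjoin $h_i$ whenever it lies outside the span of $e$ and the vectors already adjoined. The finite $\theta_i$ are distinct by (R4). By (R1), every vector processed up to $s_j+2\Delta$ is adjoined.

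The three cases show that $V_j(s)=\hat V(s)$ on $[s_j+2\Delta,T_j)$. By Step 2, the same argument gives $\tilde V_j(s)=\hat V(s-\delta)$ on $[s_j+2\Delta,\tilde T_j)$.

**Step 4: the release time shifts.** Free coordinates split one at a time and cannot put $e$ in the span. So some tied coordinate $i$ splits on the second line at time $\tilde T_j$. Let $\omega+\delta$ be the time at which it became tied on that line.

For $s<\tilde T_j$, let $p(s)\in[\frac13,\frac23]$ be the posterior probability of $S_j=S_j^\circ$ on the second line. The surviving atom is $x_i^\circ$, so $p_i=p$ while $i$ is tied. Closing its gap requires

$$\int_{\omega+\delta}^{\tilde T_j}2p\,ds=\tilde\theta_i-(\omega+\delta)=\theta_i-\omega . \tag{7}$$

Suppose that $T_j>\tilde T_j-\delta/2$. Then $\omega<T_j$, and $\omega$ is the first time at which $h_i\in e+\hat V$. Condition (R1) on the first line forces $\omega>s_j+2\Delta$. On that line, coordinate $i$ therefore becomes tied at time $\omega$, with gap $\ell(\theta_i-\omega)$.

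By (P3), the first line has the same posterior $p$ up to time $\tilde T_j-\delta/2$. Moreover,

$$\int_\omega^{\tilde T_j-\delta/2}p\,ds\ \ge\ \int_{\omega+\delta}^{\tilde T_j}p\,ds+\frac\delta3-\frac\delta2\cdot\frac23\ =\ \int_{\omega+\delta}^{\tilde T_j}p\,ds .$$

By (7), coordinate $i$ splits on the first line no later than $\tilde T_j-\delta/2$. This releases $S_j$, a contradiction. ∎

### B.5 Proof of Proposition 2

Suppose $E$ holds and both lines of a core are regular. If their final configurations agreed, Lemmas 4 and 5 would give

$$|T_k-\tilde T_k|\ge(\kappa/24)^k\,(3\cdot2^k)^{-3}>1$$

for large $k$, contradicting (5). So with probability at least $10^{-7}-o(1)$, the two windows at $s=8$ determine different configurations.

Now consider the full law. Call a readout coordinate split if its window contains just one of its two atoms. At $s=8$ these events are independent, each with probability $0.016$. Except with probability $e^{-cD}$, at most $0.02D$ readout coordinates are split at that time. By nesting, the same holds at all earlier times.

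The corresponding rows of $G_1$ are independent, so the probability of the readout window does not depend on $b$. Up to $s=8$, each core therefore follows its own flow.

For any two of the laws in the statement, some group uses $f$ under one law and $0$ under the other. Its $\kappa$ cores have independent starting points. With probability $1-e^{-c\kappa}$, at least one of them determines different configurations under the two laws.

The two endpoints then have different values of $b$. Their readouts differ by $2\cdot10^{-3}$ in at least $0.03D\ge0.015d$ coordinates. Their squared distance is at least $6\cdot10^{-8}d>36c_0^2d$. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Theorem 1 and Corollary 1

**Finitely supported laws.** Let $f_m$ be the indicator of $m$. The family consists of $\mu_0$ and all the $\mu_{f_m,\gamma}$.

Run the algorithm on $\mu_0$. Say that a request *touches* $m$ if a queried $\xi$-endpoint, or a sampled $\xi$, lies in the arc of triple $m$. Each request touches at most $2\kappa^2$ values.

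If $m$ is never touched, the runs on all the laws $\mu_{f_m,\gamma}$ can be coupled to equal this run. For velocity requests this is Lemma 2. For samples, the $\xi$-coordinates have the same law, and when they avoid the triple the other coordinates have the same conditional law.

Choose $m$ uniformly. Except with probability

$$2\kappa^22^{-k/2}+\kappa^2e^{-c\kappa},$$

the $\kappa$ runs have the same output and, by Proposition 2, the $\kappa$ endpoints are pairwise at least $6c_0\sqrt d$ apart. Since $\|z_r-z_0\|_2\le r\sqrt d/2$, the targets $u_\star(z,r,1)=(z-z_r)/(1-r)$ are pairwise more than $2c_0\sqrt d$ apart. So at most one run succeeds. The success probability averaged over $(m,\gamma)$ is $O(1/\kappa)$, which proves the claim.

**Smooth laws.** Replace each law by $(1-\varepsilon)\,\mu*\chi_\varepsilon+\varepsilon\,\mathrm{Leb}$, where $\chi_\varepsilon$ is a smooth probability density supported in $[-\varepsilon,\varepsilon]^d$ and $\varepsilon<1/(2M)$. For a smooth positive data density $p$,

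$$v_\star(z,t)=\frac{\mathbb E[U\,p(z-tU)]}{\mathbb E[p(z-tU)]}$$

is smooth up to $t=0$. Locality and the coupling of samples remain valid with each arc enlarged by $\varepsilon$, and the enlarged arcs are disjoint.

It remains to show that the smoothed flow lines converge in probability to the original ones as $\varepsilon\to0$. They are uniformly Lipschitz, so their laws are tight. The densities $\rho_t$ and fluxes $\rho_tv_\star$ converge in $L^1$. Any limiting random curve thus has marginals $\rho_t$ and, for every continuous field $\varphi$, satisfies

$$\mathbb E\Big\|z_1-z_r-\int_r^1\varphi(z_t,t)\,dt\Big\|_2\le\iint\rho_t\,\|v_\star-\varphi\|_2\,dz\,dt .$$

Letting $\varphi\to v_\star$ in $L^1(\rho_t\,dz\,dt)$ shows that the limit is an integral curve of $v_\star$. As in Lemma 1, it is the flow line of its starting point. All these curves are functions of the same uniform starting point, so convergence in law implies convergence in probability.

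The family is finite. For small enough $\varepsilon$, Proposition 2 therefore holds throughout it with $5c_0$ in place of $6c_0$ and twice the failure probability. The argument above still applies. ∎

**Proof of Corollary 1.** Take the smoothed $\mu_{f_0,1}$ as the data law, and let $w$ be the finite-horizon velocity of the smoothed $\mu_0$. Claim 1 holds because $w$ comes from a flow. Claim 3 is the separation just proved.

The two instantaneous velocities differ only if one of $2\kappa$ endpoints lies in an arc of length at most $3/M$. The law of each endpoint is invariant under shifts by $1/M$. So this event has probability at most $6\kappa/M\le2^{-k/2}$, which is claim 2. ∎

### C.2 Theorem 2

View a formula as a function on $\{0,\dots,2^k-1\}$ and put $\mu_f=\mu_{f,1}$. The advice consists of the vectors $h_{j,i}$ and the matrices $G_1,G_2$.

**(i)** The definition of $\mu_f$ is an efficient sampler. With probability $1-e^{-c\kappa}=1-d^{-\omega(1)}$, all cores are regular and at most $0.02D$ readout coordinates are split by $s=8$. Along such a line the posterior is computed as follows.

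- Trigger sums are arithmetic progressions, corrected on at most two triples per core. They need two evaluations of $f$ per core.
- Block $j$ is given by (P1) for $s\le s_j+2\Delta$. Afterwards it is given by linear algebra over $\mathbb F_2$.
- These factors form a chain in the binary variables $S_0,\dots,S_k$, so their marginals follow by dynamic programming.
- For $s\le8$, the readout does not affect the cores, and its unsplit coordinates are fair. For $s\ge8$, the core windows determine $b$, and the readout marginals follow by linear algebra.

Formula (2) then gives the exact velocity.

**(ii)** Suppose $f$ has at most one satisfying assignment. Run the circuit on $f$ and on a fixed unsatisfiable formula, using the same $z$.

If $f$ is unsatisfiable, the two laws coincide. The outputs are then within $2c_0\sqrt d$ of each other with probability at least $0.8$. If $f$ is satisfiable, Proposition 2 puts them at least $4c_0\sqrt d$ apart with probability $0.8-o(1)$.

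Valiant & Vazirani (1986) prove that SAT reduces in randomized polynomial time to distinguishing formulas with no satisfying assignment from formulas with exactly one. The formulas may be taken in 3-CNF. Amplifying the success probability and fixing the random bits gives $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

### C.3 Proposition 1

Here put $s=(1-t)/t$ and $y=z/t$. Again $dy/ds=\bar x(y,s)$, and one evaluation of $v_\star$ gives $\bar x$. The posterior now has weights $\exp(s\langle y,x\rangle-s^2\|x\|_2^2/2)$.

Let $Q=2+R+\|z\|_2+1/r$. Then $\|\bar x\|_2\le R$, and $\bar x$ is $Q^3$-Lipschitz in $y$. For $\|y\|_2\le2Q^2$, a complex perturbation of $(y,s)$ of size $cQ^{-3}$ changes the exponent by at most $\frac12$. So $\bar x$ is holomorphic there and bounded by $CR$. Solutions therefore extend to complex time discs of radius $cQ^{-4}$, with derivative bounded by $CR$.

Take steps of length $cQ^{-4}/p$. On each step, the derivative of the solution is within $CR2^{-p}$ of a polynomial of degree less than $p$. Let $I_p$ be interpolation at $p$ Chebyshev nodes, whose operator norm is at most $p$. The map

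$$\hat y\mapsto y_{\rm start}+\int I_p[\bar x(\hat y(\cdot),\cdot)]$$

costs $p$ evaluations. For small $c$ it is a $\frac12$-contraction that moves the exact solution by at most $2^{-p}$. Thus $p$ iterations give local error $C2^{-p}$.

There are $O(Q^5p)$ steps, and errors grow by at most $e^{Q^4}$. Taking $p=C(Q^4+\log(1/\varepsilon))$ gives accuracy $\varepsilon$ with $O(Q^5p^3)$ evaluations. ∎

### C.4 Theorem 3

Choose $n$ uniformly in $\{1,\dots,\lfloor d/2\rfloor\}$. Choose $G\in\mathbb F_2^{d\times n}$ and $b\in\mathbb F_2^d$ uniformly, and let $\mathcal C=b+G\,\mathbb F_2^n$.

A window meets $\{\pm\frac14\}^d$ in either the empty set or a subcube with some number $m$ of fixed coordinates. By (2), its velocity equals that of the uniform law on $\{\pm\frac14\}^d$ unless both of the following occur:

- The subcube meets $\mathcal C$. This has probability at most $2^{n-m}$.
- The row of $G$ at some unfixed coordinate lies in the span of the rows at the fixed coordinates. This has probability at most $d\,2^{m-n}$.

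For every $m$,

$$\sum_n\min\{1,\ 2^{n-m},\ d\,2^{m-n}\}\le\log_2d+4 .$$

Run the sampler against the velocity of the uniform law. Its queries and output are independent of $(n,G,b)$. The run against $\mu$ therefore differs from it with probability at most $K(\log_2d+4)/\lfloor d/2\rfloor$.

A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points, and $|\mathcal C|\le2^{d/2}$. An independent output is thus within distance $d/10$ of $\mathcal C$ with probability at most $2^{-0.03d}$. Averaging over $(n,G,b)$ gives the required subspace. ∎
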